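# Learning Monotone Term Decision Lists of Logarithmic Width in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that exactly learns any monotone term decision list on $n$ variables, with $s$ nodes and at most $k$ variables per term, in $2^{O(k)}\,\mathrm{poly}(n,s)$ time. It uses membership queries, and equivalence queries whose hypotheses are circuits. Thus lists of width $O(\log n)$ are learnable in polynomial time, however often their outputs alternate. For lists of arbitrary width, a variant PAC-learns with membership queries in polynomial time under every distribution that has been perturbed by erasing ones independently at a constant rate. The exact algorithm also learns an arbitrary boolean function in time polynomial in $n$ and the number of its sensitive sets. We do not obtain polynomial time for lists of arbitrary width in the worst case.

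## 1 Introduction

Rivest's algorithm [Riv87] learns a decision list with at most $k$ literals per term by treating each of the $n^{O(k)}$ possible terms as a feature. (See [Sim95] for a version with equivalence queries.) Its running time is polynomial only for constant $k$, even when the list is short. For general literals it is doubtful that membership queries can change this. The class contains all functions of $k$ variables, and Angluin and Kharitonov [AK95] showed how digital signatures can make membership queries useless for learning DNF.

Guijarro, Lavín and Raghavan [GLR97, GLR01] proposed to allow long terms but require them to be monotone. The resulting lists represent all boolean functions, generalize both monotone DNF and decision trees, and have a polynomial-time equivalence test. These authors asked whether the lists are exactly learnable with equivalence and membership queries. They gave algorithms for a constant number of terms and for a subclass called disj-MDL.

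Other positive results bound the number $d$ of times that the outputs alternate along a list of $s$ nodes. Angluin's algorithm for monotone DNF [Ang88] covers $d=1$. Takimoto, Sakai and Maruoka [TSM00] handle constant $d$, and Bshouty's algorithm [Bsh25] takes $s^{O(d)}\,\mathrm{poly}(n)$ time. The algorithms for functions with both a small DNF and a small CNF [Bsh95], or with a small automaton [BBBKV00], do not cover the class. Already $x_1y_1\vee\dots\vee x_my_m$ needs exponentially many clauses, and exponentially many states if the $x_i$ are read first.

The dependence on $d$ has a simple source. Erasing ones from a counterexample, for as long as it remains a counterexample, yields the union of a target term and a hypothesis term. Once this union joins the hypothesis, the next round can yield a union of three terms, and so on. As far as we know, no published algorithm runs in polynomial time for any unbounded width when the alternations are unrestricted.

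Our results are the following.

1. Monotone decision lists of size $s$ and width $k$ are exactly learnable in $2^{O(k)}\,\mathrm{poly}(n,s)$ time (Theorem 6). This answers the question of [GLR97] positively for width $O(\log n)$, with circuits as hypotheses. The width can be replaced by the downward sensitivity of the target, which is never larger.

2. Lists of *arbitrary* width are PAC-learnable with membership queries in polynomial time under any distribution whose ones are then erased independently at a constant rate (Corollary 12). The underlying distribution may have arbitrary correlations.

3. Every boolean function is exactly learnable in time polynomial in $n$ and the number of its sensitive sets (Theorem 8).

Each membership query is obtained by erasing ones from an example already seen. Consequently the first result extends to lists with negated literals, provided that the teacher evaluates the list on examples with missing attributes (Corollary 9).

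Our algorithms are not proper. We also leave unresolved whether lists of arbitrary width are learnable in polynomial time against worst-case counterexamples.

The algorithm never tries to find the terms of the target. It views the target as an automaton that reads the variables in order. This automaton may have exponentially many states, but at each level it has only $O(s^2)$ minimal distinguishing suffixes. The hypothesis carries the values of the target on those suffixes from one level to the next, using small learned tables. When a table fails, the failure exposes a suffix of the union of two *target* terms. No hypothesis term is involved, so the unions do not grow.

Several ingredients come from earlier work. Distinguishing suffixes, and the tracing of a counterexample to one faulty transition, come from automaton learning [Ang87, RS93]. Unions of two terms underlie the equivalence test of [GLR97]. The closest idea is due to Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW16]. They evaluate a function of sensitivity $\sigma$ by sliding a Hamming ball of $n^{O(\sigma)}$ values across the cube and updating it by majority votes. We replace the ball by a much smaller family of assignments, which is discovered from counterexamples.

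Section 2 fixes notation, and Section 3 bounds the number and size of the minimal distinguishing suffixes. Section 4 gives the exact learning algorithm. Section 5 treats lists of arbitrary width.

## 2 Definitions

We identify an assignment with the set of variables in $[n]=\{1,\dots,n\}$ that it sets to 1, and a monotone term with the set of its variables. We write $\alpha-v$ for $\alpha\setminus\{v\}$.

A *monotone decision list* is a sequence of *nodes* $\langle t_1,b_1\rangle,\dots,\langle t_s,b_s\rangle$, where $t_i\subseteq[n]$, $b_i\in\{0,1\}$ and $t_s=\emptyset$. An assignment $\alpha$ *reaches* the first node with $t_i\subseteq\alpha$, and the list outputs $b_i$. The *size* of the list is $s$, counting the default node, and its *width* is $\max_i|t_i|$.

Throughout, $f$ is the target function. A *membership query* on $\alpha$ returns $f(\alpha)$. An *equivalence query* proposes a circuit $h$. It is answered either by "yes" or by an arbitrary *counterexample* $\alpha$ with $h(\alpha)\ne f(\alpha)$. For these models and the PAC model, see [Ang88].

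For an assignment $\alpha$, let
$$sens(\alpha)=\{v\in\alpha : f(\alpha-v)\neq f(\alpha)\}.$$
Only changes from 1 to 0 are counted. The *downward sensitivity* of $f$ is $\sigma=\max_\alpha|sens(\alpha)|$. A *sensitive set* of $f$ is any subset of any $sens(\alpha)$. An assignment $\alpha$ is *$k$-light* if $|sens(\beta)|\le k$ for every $\beta\subseteq\alpha$.

For $0\le j\le n$, a *$j$-prefix* is a subset of $\{1,\dots,j\}$, and a *$j$-suffix* is a subset of $\{j+1,\dots,n\}$. We write $\alpha_{\le j}$ for $\alpha\cap\{1,\dots,j\}$. The *profile* of a $j$-prefix $p$ at a $j$-suffix $z$ is the vector
$$\big(f((p\cup z)-v)\big)_{v\in z}\in\{0,1\}^z .$$
If $z=\emptyset$, the profile is the empty vector.

A $j$-suffix $z$ is *critical* if there are $j$-prefixes $p$ and $q$ that have the same profile at $z$ and satisfy $f(p\cup z)\ne f(q\cup z)$. We say that $p$ and $q$ *witness* $z$. Thus $z$ distinguishes $p$ from $q$, and ceases to do so when any one of its variables is erased. If $z$ is not critical, then for every $j$-prefix $p$ the value $f(p\cup z)$ is determined by the profile of $p$ at $z$.

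## 3 Some Properties of Critical Suffixes

We first relate sensitivity to the terms of a list.

**Property 1** *Let $f$ be computed by a monotone decision list, and let $\alpha$ reach the node $\langle t,b\rangle$. Then $sens(\alpha)\subseteq t\subseteq\alpha$. In particular, $\sigma$ is at most the width of the list, and an assignment that contains no term with more than $k$ variables is $k$-light.*

**Proof**

If $v\in\alpha\setminus t$, then $\alpha-v$ still contains $t$ and still contains no earlier term. It reaches the same node, so $v\notin sens(\alpha)$. For the last claim, every $\beta\subseteq\alpha$ reaches a node whose term is contained in $\alpha$, and that term has at most $k$ variables. □

The next property holds for every boolean function.

**Property 2** *If $p$ and $q$ witness the critical suffix $z$, then*
$$z\subseteq sens(p\cup z)\cup sens(q\cup z).$$
*Hence $z$ is the union of two sensitive sets, and $|z|\le2\sigma$.*

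**Proof**

Let $v\in z$. The profiles agree, so $f((p\cup z)-v)=f((q\cup z)-v)$. This common value differs from one of the two distinct values $f(p\cup z)$ and $f(q\cup z)$. Thus $v$ lies in one of the two sets on the right. Intersecting each of them with $z$ gives two sensitive sets whose union is $z$. □

For a list, the two inclusions of Property 1 determine a critical suffix exactly. No bound on the width is needed.

**Property 3** *Let $f$ be computed by a monotone decision list of size $s$. Every critical $j$-suffix has the form $(t\cup t')\cap\{j+1,\dots,n\}$, where $\langle t,1\rangle$ and $\langle t',0\rangle$ are nodes of the list. Hence there are at most $s^2/4$ critical $j$-suffixes for each $j$.*

**Proof**

Let $p$ and $q$ witness $z$, with $f(p\cup z)=1$ and $f(q\cup z)=0$. Let $p\cup z$ reach $\langle t,1\rangle$, and let $q\cup z$ reach $\langle t',0\rangle$. Properties 1 and 2 give $z\subseteq t\cup t'$.

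Conversely, $t\subseteq p\cup z$ and $t'\subseteq q\cup z$. Since $p$ and $q$ contain no variable larger than $j$, every variable of $t\cup t'$ larger than $j$ lies in $z$.

Finally, if $a$ nodes have output 1, there are $a(s-a)\le s^2/4$ pairs of nodes with opposite outputs. □

The last property is the majority rule of [GNSTW16]. It is used only in Section 5.

**Property 4** *Let $z\subseteq\beta$ have $2k+1$ elements. If $|sens(\beta)|\le k$, then $f(\beta)$ is the majority of the values $f(\beta-v)$, $v\in z$.*

**Proof**

At most $k$ of these $2k+1$ values differ from $f(\beta)$. □

## 4 Learning Monotone Decision Lists of Small Width

We describe the hypotheses first, and then the algorithm that corrects them. The analysis applies to an arbitrary target $f$. We specialize it to lists afterwards.

A *cell* is a pair $(j,z)$, where $z$ is a $j$-suffix. On input $\alpha$, this cell *stands for* the assignment $\alpha_{\le j}\cup z$. The *root* is the cell $(n,\emptyset)$, which stands for $\alpha$ itself.

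The learner keeps a set of *marked* cells, all with $j\ge1$. For every cell it also keeps a table $T(j,z)\subseteq\{0,1\}^z$. Only the nonempty tables are stored. On input $\alpha$, each cell has *children* and a *value*, defined as follows.

- A marked cell $(j,z)$ has the single child $(j-1,\ z\cup(\alpha\cap\{j\}))$. Its value is the value of that child. Note that the cell and its child stand for the same assignment.

- An unmarked cell $(j,z)$ has the children $(j,z-v)$, $v\in z$. Its value is 1 if the vector of their values belongs to $T(j,z)$, and 0 otherwise.

Passing to a child decreases $(j,|z|)$ lexicographically, so the values are well defined. The hypothesis $h(\alpha)$ is the value of the root.

Call a cell *wrong* on $\alpha$ if its value differs from the value of $f$ on the assignment that it stands for. One membership query decides whether a cell is wrong.

**Algorithm Learn_by_critical_suffixes**

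1. Start with no marked cells and with all tables empty.

2. Ask an equivalence query with $h$. If the answer is "yes", output $h$. Otherwise let $\alpha$ be the counterexample.

3. Start at the root. While the current cell has a child that is wrong on $\alpha$, move to the first such child. Let $(j,z)$ be the cell at which this stops, and let $p=\alpha_{\le j}$.

4. If $f(p\cup z)=1$, add the profile of $p$ at $z$ to $T(j,z)$. If $f(p\cup z)=0$, mark $(j,z)$.

5. Return to Step 2.

**Correctness:** The root is wrong on a counterexample, and Step 3 moves only to wrong cells. It therefore stops at a wrong cell $(j,z)$ none of whose children is wrong. This cell is unmarked, because a marked cell is wrong exactly when its child is.

The children of $(j,z)$ stand for the assignments $(p\cup z)-v$, $v\in z$. None of them is wrong, so their values form the true profile $\pi$ of $p$ at $z$. Since $(j,z)$ is wrong, there are two cases.

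- If $f(p\cup z)=1$, then $\pi\notin T(j,z)$, and Step 4 adds a new profile.

- If $f(p\cup z)=0$, then $\pi\in T(j,z)$, and Step 4 adds a new mark.

Call either event an *update*. Every counterexample causes exactly one update.

In the second case, $\pi$ entered $T(j,z)$ in an earlier round. In that round it was the true profile at $z$ of a $j$-prefix $q$ with $f(q\cup z)=1$. Hence $p$ and $q$ witness $z$, and so *only critical suffixes are ever marked*. Moreover $p\ne q$, which forces $j\ge1$, as the definition of the hypothesis requires.

**Query Complexity:** Suppose that $C$ cells have been marked so far, each with a suffix of at most $r$ variables. Call a cell *active* if it is the root, or if it has the form $(j-1,y)$ with $y\subseteq z\cup\{j\}$ for some marked cell $(j,z)$. On every input, the children of an active cell are active. Marks are never removed, so all updates so far were made at cells that are now active.

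The table of a cell with suffix $y$ holds at most $2^{|y|}$ profiles. The tables of the active cells that arise from one marked cell $(j,z)$ therefore hold at most
$$\sum_{y\subseteq z\cup\{j\}}2^{|y|}=3^{|z|+1}\le3^{r+1}$$
profiles in total. The table of the root holds at most one. Counting the marks as well, the number of updates is at most
$$1+C\,(1+3^{r+1})\ \le\ 1+4C\,3^r .$$

Each move in Step 3 either lowers $j$ and adds at most one variable to the suffix, or removes one variable from the suffix. The walk starts at $(n,\emptyset)$, so it makes at most $n$ moves of each kind. An active cell has at most $r+1$ children. Thus a counterexample costs at most $(2n+1)(r+1)$ membership queries.

Every suffix met in Step 3 is contained in $\alpha$. Hence every membership query is on a subset of $\alpha$.

**Time Complexity:** There are at most $1+C\,2^{r+1}$ active cells, and $h$ is a circuit with one component for each of them. A marked cell $(j,z)$ uses the $j$-th input to select one of its two possible children. An unmarked cell is a DNF over its children, with one term for each stored profile. This circuit has size $2^{O(r)}\,\mathrm{poly}(n,C)$. It can be built, and all its cells evaluated on a given input, within the same time bound.

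We record the outcome of this analysis.

**Lemma 5** *For any target $f$, the algorithm marks $(j,z)$ only if $j\ge1$ and $z$ is a critical $j$-suffix. Suppose that at most $C$ cells are marked, each with a suffix of at most $r$ variables. Then there are at most $1+4C\,3^r$ updates. Each counterexample is processed in $2^{O(r)}\,\mathrm{poly}(n,C)$ time, with at most $(2n+1)(r+1)$ membership queries, all on subsets of that counterexample.*

**Theorem 6** *Let $f$ be computed by a monotone decision list of size $s$, and let $\sigma$ be its downward sensitivity. The algorithm exactly learns $f$, with circuits as hypotheses, using*

*(i) at most $ns^2\,9^{\sigma}+2$ equivalence queries,*

*(ii) at most $(2n+1)(2\sigma+1)$ membership queries per counterexample, and*

*(iii) $2^{O(\sigma)}\,\mathrm{poly}(n,s)$ time.*

*It needs no knowledge of $s$ or $\sigma$. The same bounds hold with the width of the list in place of $\sigma$.*

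**Proof**

By Property 2 we can take $r=2\sigma$ in Lemma 5. By Property 3, summed over $j=1,\dots,n$, we can take $C\le ns^2/4$. So there are at most $1+ns^2\,9^\sigma$ updates. Every counterexample causes an update, so the algorithm receives "yes" after at most one further equivalence query. The last sentence follows from Property 1. □

**Corollary 7** *Monotone decision lists of size $s$ and width $O(\log(ns))$ are exactly learnable in polynomial time with equivalence and membership queries, using circuits as hypotheses. They are also PAC-learnable with membership queries in polynomial time under every distribution.*

**Proof**

The first claim is a case of Theorem 6. The second follows by Angluin's simulation of equivalence queries with random examples [Ang88]. □

Membership queries alone cannot achieve this, by the familiar adversary argument of [Ang88]. For $k\ge2$, split the variables into $k$ blocks of size $n/k$. Take a monotone DNF consisting of all pairs within a block, together with one hidden term that has a variable from each block. The answer to a query depends on the hidden term only when the query has exactly one variable in each block. Each such query excludes only one candidate, so $(n/k)^k-1$ queries are needed.

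The proof of Theorem 6 used the list only to count critical suffixes. Counting them with Property 2 instead gives a statement about all boolean functions.

**Theorem 8** *A boolean function on $n$ variables with $m$ sensitive sets is exactly learnable, with circuits as hypotheses, in $\mathrm{poly}(n,m)$ time using membership queries and at most $4nm^6+2$ equivalence queries. In particular, it has a circuit of size $\mathrm{poly}(n,m)$.*

**Proof**

All subsets of a largest $sens(\alpha)$ are sensitive sets, so $2^\sigma\le m$. By Property 2 we can take $C=nm^2$ and $r=2\sigma$ in Lemma 5. Then $3^r=9^\sigma\le m^4$ and $2^{O(r)}=\mathrm{poly}(m)$. □

Since $m\le(n+1)^\sigma$, this contains the $n^{O(\sigma)}$ circuit bound of [GNSTW16]. It also applies to any boolean function of a constant number $c$ of monotone decision lists, each of size $s$ and width $k$. Erasing a variable changes the value of such a function only if it changes the value of one of the lists. Property 1 then gives $m\le(s2^k)^c$.

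We now allow negated literals. Suppose that the teacher holds a decision list and evaluates it on partial assignments in the usual way for rules: a node is skipped unless all the variables of its term are specified and satisfy the term.

**Corollary 9** *With membership queries on partial assignments answered in this way, a decision list of size $s$ with at most $k$ arbitrary literals per term is exactly learnable in $2^{O(k)}\,\mathrm{poly}(n,s)$ time, with circuits as hypotheses. The equivalence queries and counterexamples concern total assignments only. Each membership query is a counterexample with some of its attributes left unspecified.*

**Proof**

Introduce one variable for each of the $2n$ literals, and encode a partial assignment by the set of literals that it makes true. The teacher's list becomes a monotone decision list of the same size and width. Run the algorithm on this list, and submit each hypothesis composed with the encoding of total assignments.

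Each counterexample encodes a counterexample to $h$, and so causes an update. Its subsets encode partial assignments obtained by erasing attributes. The number of updates is bounded as in Theorem 6, with $2n$ in place of $n$. □

## 5 General Monotone Decision Lists

We now drop all assumptions on width and sensitivity. Property 3 still bounds the number of critical suffixes, but these suffixes may be long, and a long marked suffix makes exponentially many cells active. We prevent this by imposing a cap. The resulting algorithm learns the target on all light assignments, even if other assignments are interspersed among its examples.

Fix an integer $k\ge0$. The *capped* algorithm differs from that of Section 4 in two ways.

- A cell $(j,z)$ with $|z|=2k+1$ takes as its value the majority of the values of its children $(j,z-v)$, $v\in z$.

- If Step 3 stops at such a cell, Step 4 is skipped and no update is made.

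We state its guarantee in the online model [Lit88]. In each trial the learner receives an assignment, predicts its label, and is told the true label. It may ask membership queries between trials.

**Theorem 10** *Let $f$ be computed by a monotone decision list of size $s$ and arbitrary width. On any sequence of trials, the capped algorithm makes at most $1+ns^2\,9^k$ updates, and every mistake on a $k$-light assignment causes an update. Each trial takes $2^{O(k)}\,\mathrm{poly}(n,s)$ time. Membership queries are asked only after a mistake, and only on subsets of the mistaken assignment.*

**Proof**

The learner predicts $h(\alpha)$, and runs Steps 3 and 4 after each mistake.

Cells with $2k+1$ variables are never marked. By induction on the number of marks, every active suffix has at most $2k+1$ variables, and every marked suffix has at most $2k$.

When Step 3 stops at a cell with at most $2k$ variables, the correctness argument of Section 4 applies unchanged. It uses only that this cell is wrong, that its children are not, and that its table consists of true profiles. So an update is made, and only critical suffixes are marked. The counting behind Lemma 5 is also unchanged. Property 3 holds for lists of any width, so we can take $C\le ns^2/4$ and $r=2k$. This gives the bounds on updates, time and queries, since each majority cell adds only $\mathrm{poly}(k)$ gates.

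It remains to consider a mistake on $\alpha$ for which Step 3 stops at a cell $(j,z)$ with $|z|=2k+1$. Put $\beta=\alpha_{\le j}\cup z$, and recall that $\beta\subseteq\alpha$. No child of the cell is wrong, so its value is the majority of the true values $f(\beta-v)$, $v\in z$. The cell is wrong, so this majority differs from $f(\beta)$. By Property 4, $|sens(\beta)|>k$. Hence $\alpha$ is not $k$-light. □

**Theorem 11** *Let $f$ be computed by a monotone decision list of size $s$ and arbitrary width, and let $D$ be any distribution. Given $k$, $\varepsilon$ and $\delta$, an algorithm with membership queries and random examples from $D$ outputs, with probability at least $1-\delta$, a circuit $h$ such that*
$$\Pr_{\alpha\sim D}[h(\alpha)\ne f(\alpha)]\ \le\ \varepsilon+\Pr_{\alpha\sim D}[\alpha\text{ is not }k\text{-light}].$$
*It runs in $2^{O(k)}\,\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ time.*

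**Proof**

Feed random examples to the capped algorithm. Number the hypotheses $h_1,h_2,\dots$, advancing the index at each update. Stop and output $h_i$ as soon as it has processed
$$N_i=\lceil\varepsilon^{-1}\ln(2i^2/\delta)\rceil$$
fresh examples without an update. By Theorem 10 there are at most $2+ns^2\,9^k$ hypotheses, which gives the running time.

The algorithm is deterministic. Once its current marks and tables are fixed, whether an example causes an update depends only on that example. Let $u_i$ be the probability under $D$ that an example causes an update to $h_i$. Condition on the history up to the creation of $h_i$. If $u_i>\varepsilon$, then $h_i$ is output with probability at most
$$(1-\varepsilon)^{N_i}\le\delta/(2i^2).$$
These bounds sum to less than $\delta$. So with probability at least $1-\delta$, the hypothesis that is output has $u_i\le\varepsilon$.

By Theorem 10, an assignment on which this hypothesis errs either causes an update or is not $k$-light. The error bound follows. □

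Call a distribution *$\rho$-smooth* if $\Pr[\alpha\supseteq t]\le(1-\rho)^{|t|}$ for every $t\subseteq[n]$. Such a distribution arises if one draws an assignment from an arbitrary distribution and then erases each of its ones independently with probability $\rho$. The same holds if each bit is flipped independently with probability $\rho\le1/2$. In both cases the example is labelled by the value of $f$ after the perturbation.

**Corollary 12** *Given $s$ and $\rho>0$, monotone decision lists of size at most $s$ and arbitrary width are PAC-learnable with membership queries under every $\rho$-smooth distribution, with circuits as hypotheses, in*
$$(2s/\varepsilon)^{O(1/\rho)}\,\mathrm{poly}(n,\log(1/\delta))$$
*time. This is polynomial for every constant $\rho$.*

**Proof**

Let $k=\lceil\rho^{-1}\ln(2s/\varepsilon)\rceil$. By Property 1, an assignment that is not $k$-light contains a term of the list with more than $k$ variables. This has probability at most $s(1-\rho)^k\le\varepsilon/2$. Apply Theorem 11 with accuracy $\varepsilon/2$, and note that $2^{O(k)}=(2s/\varepsilon)^{O(1/\rho)}$. □

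**Corollary 13** *The conclusion of Corollary 12 also holds for decision trees with at most $s$ leaves whose internal nodes test monotone terms of arbitrary length.*

**Proof**

We show by induction that such a tree is computed by a monotone decision list with one node per leaf. A single leaf gives a default node. Otherwise, let the root test $t$. Take the list for the subtree in which the test succeeds, and add the variables of $t$ to each of its terms. Follow it by the list for the other subtree. An assignment that contains $t$ stops in the first part, whose last term is $t$. Any other assignment skips the first part. In both cases the output agrees with the tree. □

## References

[AK95] D. Angluin and M. Kharitonov. "When Won't Membership Queries Help?" Journal of Computer and System Sciences 50, 336–355, 1995.

[Ang87] D. Angluin. "Learning Regular Sets from Queries and Counterexamples." Information and Computation 75, 87–106, 1987.

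[Ang88] D. Angluin. "Queries and Concept Learning." Machine Learning 2, 319–342, 1988.

[BBBKV00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. "Learning Functions Represented as Multiplicity Automata." Journal of the ACM 47, 506–530, 2000.

[Bsh95] N. Bshouty. "Exact Learning Boolean Functions via the Monotone Theory." Information and Computation 123, 146–153, 1995.

[Bsh25] N. Bshouty. "On Exact Learning of $d$-Monotone Functions." arXiv:2502.01265, 2025.

[GLR97] D. Guijarro, V. Lavín, and V. Raghavan. "Learning Monotone Term Decision Lists." Proceedings of EuroCOLT, Lecture Notes in Computer Science 1208, 1997.

[GLR01] D. Guijarro, V. Lavín, and V. Raghavan. "Monotone Term Decision Lists." Theoretical Computer Science 259, 549–575, 2001.

[GNSTW16] P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. "Smooth Boolean Functions Are Easy: Efficient Algorithms for Low-Sensitivity Functions." Proceedings of ITCS, 2016. arXiv:1508.02420.

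[Lit88] N. Littlestone. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm." Machine Learning 2, 285–318, 1988.

[Riv87] R. Rivest. "Learning Decision Lists." Machine Learning 2, 229–246, 1987.

[RS93] R. Rivest and R. Schapire. "Inference of Finite Automata Using Homing Sequences." Information and Computation 103, 299–347, 1993.

[Sim95] H. U. Simon. "Learning Decision Lists and Trees with Equivalence-Queries." Proceedings of EuroCOLT, 322–336, 1995.

[TSM00] E. Takimoto, Y. Sakai, and A. Maruoka. "The Learnability of Exclusive-Or Expansions Based on Monotone DNF Formulas." Theoretical Computer Science 241, 37–50, 2000.
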